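# SEMISMOOTHNESS OF SPECTRAL FUNCTIONS OF REAL-ROOTED POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda(x)$ be the vector of ordered roots of a monic polynomial of degree $n$ whose roots are real for every $x$ in an open subset of $\mathbb R^m$. Call a map $LC^k$ if its $k$th derivative is locally Lipschitz, and $SC^k$ if this derivative is also semismooth. We prove that (a) $\lambda$ is semismooth if the coefficients are $SC^{n-1}$, and strongly semismooth if they are $LC^{2n-1}$; (b) for every symmetric $SC^k$ function $f$, the function $f\circ\lambda$ is $SC^k$ if the coefficients are $SC^{\max\{k,n-1\}}$, and it inherits strong semismoothness of the $k$th derivative if they are $LC^{\max\{k+1,2n-1\}}$; and (c) statement (b) holds for every compact group of orthogonal transformations, with generating invariants in place of the coefficients and their largest degree in place of $n$. Under the hypotheses for $k=1$, spectral operators inherit semismoothness as well. For $n\ge2$ the assumptions on the coefficients in (b) are sharp: $SC$ cannot be weakened to $LC$, and no lower Hölder class guarantees strong semismoothness. The results apply to hyperbolic polynomials, to nonsymmetric matrices with real spectrum, and to square roots of positive semidefinite matrix functions.

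**Key words.** spectral function, semismooth function, hyperbolic polynomial, Bronshtein's theorem, orbit space

**AMS subject classifications.** 49J52, 26C10, 15A18, 90C25

## 1. Introduction.

Generalized Newton methods converge fast on eigenvalue problems because the functions involved are semismooth. For symmetric matrices this is well understood. Sun and Sun [28] proved that the eigenvalues are strongly semismooth. Qi and Yang [23] proved that a symmetric function with a Lipschitz, or semismooth, gradient passes this property to the associated spectral function, complementing the differentiability results of [2, 16, 17, 31]. There are related results for matrix-valued functions [9, 27], for Euclidean Jordan algebras [30], and, most generally, for the spectral operators of Ding, Sun, Sun, and Toh [12]. These semismoothness proofs work with an orthogonal spectral decomposition. Many real spectra come with no such decomposition. We show that none is needed: it is enough that the roots of a sufficiently regular characteristic polynomial stay real.

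Let $U\subseteq\mathbb R^m$ be open. A *real-rooted family* is a polynomial

$$P_x(z)=z^n-a_1(x)z^{n-1}+\cdots+(-1)^na_n(x),\qquad x\in U,\tag{1}$$

whose roots $\lambda_1(x)\ge\cdots\ge\lambda_n(x)$ are real for all $x\in U$. Its *spectral functions* are the compositions $f\circ\lambda$, where $f:\mathbb R^n\to\mathbb R$ is symmetric. The characteristic polynomial of a symmetric matrix is one example. Others come from nonsymmetric matrices with real spectrum, which may have Jordan blocks, and from the hyperbolic polynomials of convex optimization [3]. The Helton–Vinnikov theorem [15] reduces the latter to symmetric matrices along any one line. Semismoothness of a gradient, however, involves two independent directions, and some hyperbolic polynomials have no power with a definite determinantal representation [5].

The basic result on (1) is Bronshtein's theorem [7]. In the form given by Parusiński and Rainer [19], it says that $\lambda$ is locally Lipschitz if the coefficients are $LC^{n-1}$. These authors also extended it to orbit spaces of compact groups [20], and showed that the roots depend continuously in $W^{1,q}$, $q<\infty$, on $C^n$ coefficients [21]. When $m=1$, the roots can be relabeled to be $C^1$ for $C^n$ coefficients and twice differentiable for $C^{2n}$ coefficients [11]. This implies semismoothness of the roots in one parameter, but $z^2-x_1^2-x_2^2$ shows that such relabelings need not exist in two. Semialgebraic Lipschitz maps are semismooth of some positive order [4]. That theorem neither identifies the order nor covers general smooth coefficients or general $f$.

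Our main result, Theorem 4.2, states that semismoothness of the derivative of any order passes from $f$ to $f\circ\lambda$. For the $k$th derivative the coefficients need to be $SC^{\max\{k,n-1\}}$. For semismoothness of order $\rho\in(0,1]$ it suffices that they have Hölder smoothness $\max\{k+1+\rho,(1+\rho)n\}$. Locally, $n$ may be replaced by the largest multiplicity of a root. The case $k=0$ is a semismooth version of Bronshtein's theorem. The cases $k=0,1$ for symmetric matrices are the sufficiency parts of the semismoothness results in [23]. We prove the theorem for all compact groups of orthogonal transformations, which also yields semismoothness of matrix square roots. Theorem 4.4 treats spectral operators, and Proposition 4.5 shows that the assumptions for semismoothness and strong semismoothness are sharp.

The main tool is a perturbation bound (Proposition 3.2). Under a priori bounds, the derivatives of $f\circ\lambda$ depend in a Lipschitz manner on the derivatives of the coefficients and on the *values* of the roots, however small the gaps between the roots are. We apply the bound to two nearby dilations of the same family. Its proof uses the scheme of rescaling and passing to a smaller group from [19, 20]. Dividing the roots by the parameter is a device used in [1].

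We write $B$ for the closed unit ball of $\mathbb R^m$ and $D^k$ for the $k$th derivative. For $s=j+\alpha$, with $j\ge0$ an integer and $0<\alpha\le1$, $\mathcal H^s$ is the class of maps whose $j$th derivative is locally $\alpha$-Hölder. Thus $LC^j=\mathcal H^{j+1}$. The norms $\|\cdot\|_{C^k(E)}$ and $\|\cdot\|_{C^{k,1}(E)}$ on a ball $E$ have their usual meaning. Constants $C$ may change from line to line.

## 2. Miscellaneous.

This section expresses semismoothness in terms of dilations and collects the facts on Taylor expansions and group actions that we need.

### 2.1. Basic concepts.

**Definition 2.1** (see [18, 25]). *Let $g$ be Lipschitz near $\bar x$. It is* semismooth *at $\bar x$ if it is directionally differentiable there and*

$$g(\bar x+h)-g(\bar x)-Dg(\bar x+h)h=o(\|h\|)$$

*as $h\to0$ with $g$ differentiable at $\bar x+h$. It is* $\rho$-order semismooth *$(0<\rho\le1)$ if the left side is moreover $O(\|h\|^{1+\rho})$, and* strongly semismooth *if $\rho=1$.*

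Taking limits and convex combinations gives the same estimates for all elements of Clarke's generalized Jacobian at $\bar x+h$. A map is *$SC^k$ at $\bar x$* if it is $LC^k$ near $\bar x$ and its $k$th derivative is semismooth at $\bar x$.

Every $C^1$ map is semismooth, and every $\mathcal H^{1+\rho}$ map is $\rho$-order semismooth. Both properties are preserved by composition [13]. Consequently $C^{k+1}$ maps are $SC^k$, and $SC^k$ is preserved by restriction to affine subspaces and by composition on the left with smooth maps.

Let $(g_t)$, defined for small $t>0$, be a family in a space with a pseudometric $\delta$. We say that it *settles* if it is Cauchy as $t\downarrow0$ and

$$\delta(g_t,g_{t'})\le\omega(t)\,\frac{t-t'}{t}\qquad(t/2\le t'\le t),$$

where $\omega(t)\to0$. It settles *with order $\rho$* if $\omega(t)=O(t^\rho)$.

**Lemma 2.2.** *Let $g$ be Lipschitz near $0$, with $g(0)=0$, and put $g_t(x)=g(tx)/t$. If $g$ is semismooth at $0$, then $(g_t)$ settles in the supremum norm on every ball. Conversely, if $(g_t)$ settles in that norm on the unit ball, then $g$ is semismooth at $0$. Both statements also hold with order $\rho$.*

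*Proof.* Directional differentiability at $0$ means pointwise convergence of $g_t$. The maps $g_t$ have a common Lipschitz constant, so such convergence is uniform on balls. If $g$ is differentiable at $tx$, then

$$t\,\frac{\partial}{\partial t}g_t(x)=\frac{Dg(tx)tx-g(tx)}{t}.$$

Taking $\|x\|=1$ proves the converse statement. By the theorems of Rademacher and Fubini, for almost every $x$ this identity holds for almost every $t$. Integrating from $t'$ to $t$ proves the direct statement for those $x$, and continuity extends it to all $x$. ∎

### 2.2. Pointwise Taylor expansions.

We use norms of the type introduced by Calderón and Zygmund [8]. For a map $b$ on $B$ and an integer $\ell\ge0$, put $[b]_\ell:=\sup_B\|b\|+L$, where $L\in[0,\infty]$ is the least constant such that

$$\|b(x)-q(x)\|\le L\|x\|^\ell\qquad\forall x\in B$$

for some polynomial map $q$ of degree less than $\ell$ ($q=0$ if $\ell=0$). The coefficients of $q$ are bounded by $C[b]_\ell$. Taylor's theorem gives $[b]_\ell\le C\|b\|_{C^\ell(B)}$ and $[b]_{\ell+1}\le C\|b\|_{C^{\ell,1}(B)}$. If $b$ is $C^\ell$ near $0$, it also gives $\|D^jb(0)\|\le C[b]_\ell$ for $j\le\ell$.

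**Lemma 2.3.** *Let $0<R\le1$.*

(a) *$[b]_j\le C[b]_\ell$ for $j\le\ell$, and $[b(R\,\cdot)]_\ell\le\sup_{RB}\|b\|+R^\ell[b]_\ell$.*

(b) *If $\Phi$ is smooth and $[b]_\ell,[\tilde b]_\ell\le A$, then $[\Phi\circ b]_\ell\le C$ and $[\Phi\circ b-\Phi\circ\tilde b]_\ell\le C[b-\tilde b]_\ell$. Here $C$ also depends on $A$ and on local bounds for finitely many derivatives of $\Phi$.*

(c) *If $[b(R\,\cdot)]_\ell\le\beta R^\ell$, and $\|b(x)\|\le\beta\|x\|^\ell$ for $R\le\|x\|\le1$, then $[b]_\ell\le C\beta$, with $C$ independent of $R$.*

(d) *If $[u(x+\cdot)]_{k+1}\le A$ for every $x\in2B$, then $u$ is $LC^k$ in the interior of $2B$ and $\|u\|_{C^{k,1}(B)}\le CA$.*

*Proof.* Part (a) follows by truncating and rescaling $q$.

For (b), we have $\Phi\circ b-\Phi\circ q=O(\|x\|^\ell)$, and Taylor's theorem applies to $\Phi\circ q$. Next write $\Phi(b)-\Phi(\tilde b)=\Psi(b,\tilde b)(b-\tilde b)$ with $\Psi$ smooth, and multiply the expansions of the two factors.

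In (c), the polynomial expanding $b$ on $RB$ is bounded there by $2\beta R^\ell$. Outside $RB$ it is therefore bounded by $C\beta\|x\|^\ell$, as is $b$.

In (d), let $q_x$ be the polynomial expanding $u$ at $x$. If $\delta=\|x-x'\|\le1/2$, then $q_x-q_{x'}$ is bounded by $CA\delta^{k+1}$ on $x+\delta B$. Its $j$th derivative is thus bounded there by $CA\delta^{k+1-j}$. Hence the maps $u_j(x):=D^jq_x(x)$ satisfy $Du_j=u_{j+1}$ for $j<k$, and $u_k$ is Lipschitz with constant $CA$. ∎

### 2.3. Perturbation results for orbits.

Let a compact Lie group $G$ act orthogonally on a Euclidean space $V$, and put

$$\operatorname{dist}(u,v)=\operatorname{dist}_G(u,v):=\min_{\gamma\in G}\|\gamma u-v\|.$$

Let $\sigma=(\sigma_1,\dots,\sigma_p)$ be homogeneous generators of the invariant polynomials, of degrees $1\le d_j\le d$. The map $\sigma$ is proper and separates orbits. Hence $\sigma(V)$ is closed, and $\operatorname{dist}(u,v)\to0$ as $\|\sigma(u)-\sigma(v)\|\to0$, uniformly on bounded sets.

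For the permutation group on $\mathbb R^n$ we take the elementary symmetric polynomials. Then $d=n$, $\sigma\circ\lambda$ is the coefficient vector in (1), and the distance between two ordered vectors is their Euclidean distance.

For $v\in V$, the stabilizer $G_v$ acts on the normal space $N_v$ of the orbit $Gv$ at $v$. The slice theorem [6] says that $(\gamma,w)\mapsto\gamma(v+w)$, for small $w\in N_v$, identifies a neighborhood of the zero section of $G\times_{G_v}N_v$ diffeomorphically with a tube around $Gv$. Schwarz's theorem [26] says that every smooth invariant function on $V$ equals $\Phi\circ\sigma$ for a smooth $\Phi$ on $\mathbb R^p$. The following consequences are standard; compare [20].

**Lemma 2.4.** *Let $v\in V$, and let $\tau$ be a finite system of $G_v$-invariant polynomials on $N_v$. There are $\eta\in(0,1]$, $C>0$, and a smooth map $\Phi$ with the following properties.*

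(a) *The orbit of any $u\in V$ contains a point $v+w$ with $w\in N_v$ and $\|w\|=\operatorname{dist}(u,v)$.*

(b) *$\tau(w)=\Phi(\sigma(v+w))$ for $w\in N_v$ with $\|w\|<\eta$.*

(c) *$\operatorname{dist}_{G_v}(w,w')\le C\operatorname{dist}_G(v+w,v+w')$ for $w,w'\in N_v$ of norm less than $\eta$.*

*Moreover, the $G_v$-invariant polynomials on $N_v$ are generated in degrees at most $d$.*

*Proof.* For (a), take a point $\gamma v$ of $Gv$ nearest to $u$ and put $w=\gamma^{-1}u-v$.

For (b), the map $\gamma(v+w)\mapsto\tau(w)$ is smooth and invariant on a tube. Multiply it by an invariant cutoff and apply Schwarz's theorem.

For (c), let $\delta=\|\gamma(v+w)-(v+w')\|$ be minimal over $\gamma\in G$. The nearest point projection onto $Gv$ is equivariant and Lipschitz on a small tube, so $\|\gamma v-v\|\le C\delta$. The orbit map has a smooth local section. Together with compactness, this gives $\gamma_1\in G$ with $\gamma_1v=\gamma v$ and $\|\gamma_1-I\|\le C\delta$ as operators on $V$. Then $\gamma_1^{-1}\gamma\in G_v$ and $\|\gamma_1^{-1}\gamma w-w'\|\le C\delta$.

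Finally, apply (b) to a homogeneous invariant and expand $\Phi$ at $\sigma(v)$. This expresses the invariant as a polynomial in the homogeneous components of $w\mapsto\sigma_j(v+w)-\sigma_j(v)$. These are $G_v$-invariant and have degree at most $d$. ∎

For permutations, $N_v=\mathbb R^n$ and $G_v$ permutes each block of equal entries of $v$. Its invariants are generated in degrees at most the largest block size. Part (b) is then the smooth splitting of a polynomial into coprime factors.

## 3. Lipschitz properties of spectral functions.

This section proves the perturbation bound, first at a single point and then uniformly. No regularity is assumed of the maps $\varphi,\psi$ into $V$ themselves, only of their invariants. For $f\in C^k(V)$, put

$$|f|_k:=\sum_{j\le k}\|D^jf(0)\|+\operatorname{Lip}(D^kf).$$

Constants depend only on $k,M,m,A$, the action, and $\sigma$.

**Lemma 3.1.** *Let $k\ge0$ and $M\ge\max\{k,d-1\}$ be integers. Let $f$ be invariant with $|f|_k\le1$, and let $\varphi,\psi:B\to V$ satisfy $[\sigma\circ\varphi]_{M+1},[\sigma\circ\psi]_{M+1}\le A$. Then*

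$$[f\circ\varphi]_{k+1}\le C\tag{2}$$

*and*

$$[f\circ\varphi-f\circ\psi]_k\le C\varepsilon,\qquad\varepsilon:=\sup_B\operatorname{dist}(\varphi,\psi)+[\sigma\circ\varphi-\sigma\circ\psi]_M.\tag{3}$$

*Proof.* We use induction on the dimension of $G$ and then on its number of components. Thus we may assume the lemma for all orthogonal actions of proper closed subgroups. Write $V=V_0\oplus V_1$, where $V_0$ is the fixed subspace and $V_1=V_0^\perp$. The induction hypothesis will be used only when $V_1\ne\{0\}$. Since $\|u\|^2$ is a polynomial in $\sigma(u)$, the maps $\varphi,\psi$ and the number $\varepsilon$ are bounded by $C$.

*Step 1: normalization.* Let $c$ be the $V_0$-component of $\varphi(0)$. The map $u\mapsto\sigma(u-c)$ is a polynomial in $\sigma(u)$ with bounded coefficients. By Lemma 2.3(b), we may translate by $c$, changing $A$, $\varepsilon$, and the bound on $|f|_k$ by at most constant factors. So assume that $\varphi(0)\in V_1$.

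The Taylor polynomial of $f$ at $0$ of degree $k$ is invariant, and hence is a polynomial in $\sigma$ with bounded coefficients. It satisfies (2) and (3) by Lemma 2.3(a),(b), because $M\ge k$. Subtracting it, we may assume that

$$\|D^jf(u)\|\le C\|u\|^{k+1-j}\quad(0\le j\le k),\qquad\operatorname{Lip}(D^kf)\le C.\tag{4}$$

Put $r=\|\varphi(0)\|$, and fix a constant $A_1\ge1$ bounding $\|\varphi\|$. We claim that

$$\|\varphi(x)\|\le C(r+\|x\|).\tag{5}$$

If $V_1=\{0\}$, all coordinates are invariant, so $[\varphi]_1\le C$ and (5) follows. Otherwise $d\ge2$, and therefore

$$0\le\|\varphi(x)\|^2\le r^2+\langle b,x\rangle+C\|x\|^2$$

for some vector $b$. If $b\ne0$, taking $x=-rb/(A_1\|b\|)$ gives $\|b\|\le Cr$ when $r>0$. When $r=0$, nonnegativity forces $b=0$. This is Glaeser's argument [14], and it proves (5).

*Step 2: proof of (2).* By (4) and (5),

$$|f(\varphi(x))|\le C(r+\|x\|)^{k+1}.\tag{6}$$

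This proves (2) if $r=0$. If $r>0$, put $\tilde\varphi(y)=\varphi(ry/A_1)/r$ for $y\in B$. This map is bounded by (5). Homogeneity and Lemma 2.3(a) give

$$[\sigma_j\circ\tilde\varphi]_{M+1}\le C+Cr^{M+1-d_j}\le C.\tag{7}$$

For each unit vector $v\in V_1$, choose generators $\tau$ of degrees at most $d$ for the action of $G_v$ on $N_v$, and let $\eta_v$ be given by Lemma 2.4. Finitely many balls with centers $v$ and radii $\eta_v/3$ cover the unit sphere of $V_1$. Fix such a cover, and let $\eta$ be the least of its numbers $\eta_v$.

Choose a center $v$ with $\|\tilde\varphi(0)-v\|<\eta_v/3$. By (7), $\|\sigma(\tilde\varphi(y))-\sigma(\tilde\varphi(0))\|\le C\|y\|$. Hence there is a constant $\delta\in(0,1]$ such that $\operatorname{dist}(\tilde\varphi(y),\tilde\varphi(0))<\eta/3$ on $\delta B$. For $y\in B$, choose $w(y)\in N_v$ with $\|w(y)\|<\eta_v$ and $v+w(y)\in G\tilde\varphi(\delta y)$. Lemmas 2.4(b) and 2.3(b) give $[\tau\circ w]_{M+1}\le C$.

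The function $\hat f(w):=r^{-k-1}f(r(v+w))$ on $N_v$ is $G_v$-invariant, and $|\hat f|_k\le C$ by (4). With $R=\delta r/A_1$, we have

$$f(\varphi(Ry))=r^{k+1}\hat f(w(y)).$$

Since $G_v\ne G$, the induction hypothesis gives $[(f\circ\varphi)(R\,\cdot)]_{k+1}\le CR^{k+1}$. Together with (6) and Lemma 2.3(c), this proves (2).

*Step 3: proof of (3).* We may assume that $\varepsilon>0$. Put $\Delta=f\circ\varphi-f\circ\psi$. Invariance, (4), and (5) imply that

$$|\Delta(x)|\le C\varepsilon(r+\varepsilon+\|x\|)^k.\tag{8}$$

By Lemma 2.3(c), it suffices to find $R\in(0,1]$ such that

$$r+\varepsilon\le CR,\qquad[\Delta(R\,\cdot)]_k\le C\varepsilon R^k.\tag{9}$$

Let $K=3/\eta$, or $K=1$ if $V_1=\{0\}$.

Suppose first that $r\le K\varepsilon$, and take $R=\min\{1,\varepsilon\}$. Estimate (2) applies to both $\varphi$ and $\psi$, so $[\Delta]_{k+1}\le C$. By (8) and Lemma 2.3(a),

$$[\Delta(R\,\cdot)]_k\le C[\Delta(R\,\cdot)]_{k+1}\le C\varepsilon R^k+CR^{k+1}\le C\varepsilon R^k.$$

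Suppose next that $r>K\varepsilon$. Use the objects of Step 2, and put $\tilde\psi(y)=\psi(ry/A_1)/r$. Then $\operatorname{dist}(\tilde\varphi,\tilde\psi)\le\varepsilon/r<\eta/3$, so (7) holds for $\tilde\psi$ too. Since $\sigma$ is invariant and Lipschitz on bounded sets, Lemma 2.3(a) gives

$$[\sigma_j\circ\tilde\varphi-\sigma_j\circ\tilde\psi]_M\le C\varepsilon/r+Cr^{M-d_j}\varepsilon\le C\varepsilon/r.$$

With the same $v$, choose $w'(y)\in N_v$ such that $\|w'(y)\|<\eta_v$ and $v+w'(y)\in G\tilde\psi(\delta y)$. Lemmas 2.4(b),(c) and 2.3(b) yield $[\tau\circ w']_{M+1}\le C$ and

$$\sup_B\operatorname{dist}_{G_v}(w,w')+[\tau\circ w-\tau\circ w']_M\le C\varepsilon/r.$$

By the induction hypothesis, $[\hat f\circ w-\hat f\circ w']_k\le C\varepsilon/r$. Multiplying by $r^{k+1}$ gives (9) with $R=\delta r/A_1$. ∎

Taking $k=0$, $M=d-1$, and $f=\operatorname{dist}(\cdot,\varphi(0))$ in (2), we obtain a pointwise form of Bronshtein's theorem:

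$$[\sigma\circ\varphi]_d\le A\quad\Longrightarrow\quad\operatorname{dist}(\varphi(x),\varphi(0))\le C\|x\|\quad\forall x\in B.\tag{10}$$

**Proposition 3.2.** *Let $M\ge\max\{k,d-1\}$. Let $\varphi,\psi:3B\to V$ be bounded by $A$, and let $\sigma\circ\varphi$ and $\sigma\circ\psi$ have $C^{M,1}(3B)$ norm at most $A$. Let $E\subset V$ be the ball of radius $A+1$ about $0$, and let $f,\tilde f$ be invariant with $C^{k,1}(E)$ norm at most $A$. Then $\|f\circ\varphi\|_{C^{k,1}(B)}\le C$, and*

$$\|f\circ\varphi-\tilde f\circ\psi\|_{C^k(B)}\le C\Big(\|f-\tilde f\|_{C^k(E)}+\sup_{3B}\operatorname{dist}(\varphi,\psi)+\|\sigma\circ\varphi-\sigma\circ\psi\|_{C^M(3B)}\Big).\tag{11}$$

*Proof.* Multiply $f$ and $\tilde f$ by a radial cutoff supported in the interior of $E$ and equal to one on the ball of radius $A$. Apply Lemma 3.1 around each point of $2B$. Estimate (2) and Lemma 2.3(d) give the first assertion, and (3) bounds $f\circ\varphi-f\circ\psi$ in $C^k(B)$.

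It remains to bound $(f-\tilde f)\circ\psi$ in $C^k(B)$ by $C\|f-\tilde f\|_{C^k(E)}$. This is immediate for $k=0$. For $k\ge1$ it follows from (2), with $k-1$ in place of $k$, and linearity in $f$. ∎

## 4. $SC^k$ spectral functions and spectral operators.

We now compare dilations of one family by means of (11). The next lemma controls the last two terms of that bound.

**Lemma 4.1.** *Let $M\ge d-1$. Let $\varphi$ be defined near $0$, with $\varphi(0)=0$, and let $a=\sigma\circ\varphi$ be $LC^M$. Put $\varphi_t(x)=\varphi(tx)/t$ and $a^t=\sigma\circ\varphi_t$, and fix $R>0$.*

(a) *$\|\varphi(x)\|\le C\|x\|$ near $0$, and $a^t$ is bounded in $C^{M,1}(RB)$ as $t\downarrow0$.*

(b) *If $a$ is $SC^M$ at $0$, then $(a^t)$ settles in $C^M(RB)$, and $(\varphi_t)$ settles for the pseudometric $\sup_{RB}\operatorname{dist}$.*

(c) *If $0<\rho\le1$ and $a\in\mathcal H^s$ with $s\ge\max\{M+1+\rho,(1+\rho)d\}$, then both families settle with order $\rho$.*

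*Proof.* The bound on $\varphi$ follows from (10). It implies that $a_j(x)=O(\|x\|^{d_j})$. Therefore

$$a_j=\sum_{i=d_j}^Mp_{ji}+r_j,$$

where $p_{ji}$ is a homogeneous polynomial of degree $i$ and the derivatives of $r_j$ of order at most $M$ vanish at $0$. The sum may be empty. Putting $r_j^t(x)=t^{-M-1}r_j(tx)$, we obtain

$$a_j^t=\sum_{i=d_j}^Mt^{i-d_j}p_{ji}+t^{M+1-d_j}r_j^t,\qquad D^Mr_j^t(x)=\frac{D^Mr_j(tx)}t.$$

All exponents of $t$ in the first formula are nonnegative integers, which proves (a). Lemma 2.2 applied to $D^Mr_j$ proves the assertions about $(a^t)$ in (b) and (c), on every ball. In particular $a^t$ converges uniformly, so $(\varphi_t)$ is Cauchy. It remains to estimate $\operatorname{dist}(\varphi_t(x),\varphi_{t'}(x))$, uniformly in $x\in RB$.

(b) Fix $K\ge1$, and put $\beta(y)=\sigma(\varphi_{te^y}(x))$. For $|y|\le K$ and $0<\theta\le\log2$,

$$\beta_j(y)-\beta_j(y-\theta)=e^{-d_jy}\big(a_j^t-a_j^{te^{-\theta}}\big)(e^yx).$$

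Since $(a^t)$ settles in $C^M(e^KRB)$, the Lipschitz constants of $\beta,\beta',\dots,\beta^{(M)}$ on $[-K,K]$ tend to zero with $t$, uniformly in $x$. By (a), for small $t$ the map $\beta$ is bounded there by a constant independent of $K$.

As $M\ge d-1$, it follows that $[\beta(K\,\cdot)]_d\le A$ for $t\le t_K$, where $A$ does not depend on $K$. Apply (10) to the curve $y\mapsto\varphi_{te^{Ky}}(x)$ on $[-1,1]$. This gives

$$\operatorname{dist}(\varphi_t(x),\varphi_{t'}(x))\le\frac CK\log\frac t{t'}\qquad(t/2\le t'\le t\le t_K).$$

Since $K$ is arbitrary, $(\varphi_t)$ settles.

(c) Here we use dilations of both signs. For small $t\ne0$, put

$$b_j(t)=\sigma_j(\varphi_t(x))=t^{-d_j}a_j(tx).$$

Subtract from $t\mapsto a_j(tx)$ its Taylor polynomial at $0$ of the largest degree less than $(1+\rho)d$. That polynomial is divisible by $t^{d_j}$. Thus $b_j$ is a polynomial with bounded coefficients plus a function $S_j$ satisfying

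$$|S_j^{(i)}(t)|\le C|t|^{\rho d-i}\qquad(0\le i\le d,\ t\ne0).$$

Set $S_j(0)=0$. Then $b$ is continuous. Since $\sigma(V)$ is closed, we can choose $\varphi_0(x)$ with $\sigma(\varphi_0(x))=b(0)$.

Fix a small $t>0$, and let $q_j(h)$ be the Taylor polynomial of $S_j(t+h)$ of degree $d-1$. Then

$$|S_j(t+h)-q_j(h)|\le Ct^{(\rho-1)d}|h|^d.$$

For $|h|\le t/2$ this is Taylor's theorem. For $|h|>t/2$, the right side dominates both $|h|^{\rho d}$ and each $t^{\rho d-i}|h|^i$ with $i<d$, so it bounds the two terms separately.

Consequently, for a small fixed $c>0$, we have $[b(t+ct^{1-\rho}\,\cdot)]_d\le A$, with $A$ independent of $t$ and $x$. For small $t$ we also have $ct^{1-\rho}\ge t/2$. Hence (10) yields

$$\operatorname{dist}(\varphi_t(x),\varphi_{t'}(x))\le Ct^{\rho-1}(t-t')\qquad(t/2\le t'\le t),\tag{12}$$

as required. ∎

We can now prove the main result.

**Theorem 4.2.** *Let a compact Lie group $G$ act orthogonally on $V$, with generating invariants $\sigma$. Let $U\subseteq\mathbb R^m$ be open, let $\varphi:U\to V$ be any map, and put $a=\sigma\circ\varphi$. Fix $\bar x\in U$, and let $v=\varphi(\bar x)$. Suppose that the invariants of $G_v$ on $N_v$ are generated in degrees at most $d$, where $d\ge1$; the largest degree in $\sigma$ is always admissible. Let $k\ge0$ and $M=\max\{k,d-1\}$, and let $f:V\to\mathbb R$ be invariant.*

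(a) *If $a$ is $LC^M$ near $\bar x$ and $f$ is $LC^k$ near $v$, then $f\circ\varphi$ is $LC^k$ near $\bar x$.*

(b) *If $a$ is $SC^M$ at $\bar x$ and $f$ is $SC^k$ at $v$, then $f\circ\varphi$ is $SC^k$ at $\bar x$.*

(c) *Let $0<\rho\le1$ and $s=\max\{k+1+\rho,(1+\rho)d\}$. If $a$ is $\mathcal H^s$ near $\bar x$ and $D^kf$ is $\rho$-order semismooth at $v$, then $D^k(f\circ\varphi)$ is $\rho$-order semismooth at $\bar x$.*

*Proof.* Take $\bar x=0$. Since $a$ is continuous, $\operatorname{dist}(\varphi(x),v)\to0$ as $x\to0$. Choose $w(x)\in N_v$ for $\varphi(x)$ as in Lemma 2.4(a). If $\tau$ is a generating system for $G_v$ of degrees at most $d$, then near $0$

$$\tau\circ w=\Phi\circ a,\qquad f(\varphi(x))=f(v+w(x)).$$

The hypotheses pass to $\tau\circ w$ and to $f(v+\cdot)$ on $N_v$. We may therefore assume that $v=0$ and that $\sigma$ has degrees at most $d$.

The Taylor polynomial of $f$ at $0$ of degree $k$ has the form $Q\circ\sigma$ with $Q$ a polynomial. Its contribution $Q\circ a$ has the asserted regularity, because $M\ge k$ and, in (c), $s\ge k+1+\rho$. So we may also assume that $D^jf(0)=0$ for $j\le k$.

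Put $f^t(u)=t^{-k-1}f(tu)$. These functions are bounded in $C^{k,1}$ on every fixed ball as $t\downarrow0$, and

$$f^t(\varphi_t(x))=t^{-k-1}f(\varphi(tx)).$$

By Lemma 4.1(a), Proposition 3.2 applies to $f^t$ and $\varphi_t$ with one constant $A$ for all small $t$. Fixing such a $t$ proves (a).

Let $g=D^k(f\circ\varphi)$. Since $f(\varphi(x))=O(\|x\|^{k+1})$, we have $g(0)=0$, and

$$g(tx)/t=D^k(f^t\circ\varphi_t)(x).$$

Apply (11) to the pairs $(f^t,\varphi_t)$ and $(f^{t'},\varphi_{t'})$. Under the hypotheses of (b), Lemma 2.2 applied to $D^kf$ shows that $(f^t)$ settles in $C^k(E)$. Lemma 4.1(b) deals with the other two terms. Hence $g(t\,\cdot)/t$ settles on $B$, and Lemma 2.2 proves (b).

In (c) we have $s\ge M+1+\rho$, so all three families settle with order $\rho$. The same argument applies. ∎

**Corollary 4.3.** *Let (1) be a real-rooted family, and let $d\le n$ be the largest multiplicity of a root of $P_{\bar x}$. Then Theorem 4.2 holds with $\varphi=\lambda$, with $a$ the coefficient vector, and with $f$ symmetric. In particular, $\lambda$ is semismooth at $\bar x$ if the coefficients are $SC^{d-1}$ at $\bar x$. It is $\rho$-order semismooth at $\bar x$ if they are $\mathcal H^{(1+\rho)d}$ nearby.*

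*Proof.* Use the description of $G_v$ following Lemma 2.4. For the last two assertions, take $k=0$ and let $f(u)$ be the $i$th largest entry of $u$. This function is piecewise linear and hence strongly semismooth. ∎

We next consider maps that need not be gradients. Let $g:\mathbb R^n\to\mathbb R^n$ be *equivariant*, that is, $g(\Pi u)=\Pi g(u)$ for all permutation matrices $\Pi$. The vector $g(\lambda(x))$ is fixed by the stabilizer of $\lambda(x)$. If the coefficients are $C^1$, Lemma 2.4(b) therefore shows that the *spectral operator*

$$\Gamma[g,\lambda](x):=\nabla_y\langle g(\lambda(x)),\lambda(y)\rangle\big|_{y=x}$$

is defined at every $x$. For simple roots it equals $\sum_ig_i(\lambda(x))\nabla\lambda_i(x)$. For a symmetric matrix $X=Q\operatorname{Diag}[\lambda(X)]Q^T$ it equals $Q\operatorname{Diag}[g(\lambda(X))]Q^T$, as in [12].

**Theorem 4.4.** *Let (1) be a real-rooted family, let $d$ be as in Corollary 4.3, and put $M=\max\{1,d-1\}$. Let $g$ be equivariant.*

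(a) *If the coefficients are $SC^M$ at $\bar x$ and $g$ is semismooth at $\lambda(\bar x)$, then $\Gamma[g,\lambda]$ is semismooth at $\bar x$.*

(b) *If the coefficients are $\mathcal H^s$ near $\bar x$, with $s=\max\{2+\rho,(1+\rho)d\}$, and $g$ is $\rho$-order semismooth at $\lambda(\bar x)$, then $\Gamma[g,\lambda]$ is $\rho$-order semismooth at $\bar x$.*

*Proof.* Take $\bar x=0$ and $v=\lambda(0)$. We work with the group $G_v$, with generators $\tau$ of degrees at most $d$, and with maps into $\mathbb R^n$ that are ordered within each block. For such maps, $\operatorname{dist}$ is the Euclidean distance, and $\Gamma$ is defined by the same formula.

Let $\varphi,\psi$ be two such maps satisfying the hypotheses of Proposition 3.2. Let $h,\tilde h$ be $G_v$-equivariant, with $C^{0,1}(E)$ norm at most $A$. We claim that

$$\sup_B\|\Gamma[h,\varphi]-\Gamma[\tilde h,\psi]\|\le C\Big(\sup_E\|h-\tilde h\|+\sup_{3B}\|\varphi-\psi\|+\|\tau\circ\varphi-\tau\circ\psi\|_{C^M(3B)}\Big).\tag{13}$$

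Fix $x\in B$, and put $u=\varphi(x)$. Equivariance under a transposition gives $|h_i(u)-h_j(u)|\le A|u_i-u_j|$ for $i,j$ in the same block $I$. Interpolate the points $(u_i,h_i(u))$, $i\in I$, by a piecewise linear function with Lipschitz constant at most $A$. Let $F_I$ be its primitive vanishing at $0$. Then $f(w)=\sum_I\sum_{i\in I}F_I(w_i)$ is $G_v$-invariant, $\|f\|_{C^{1,1}(E)}\le C$, and $\nabla f(u)=h(u)$.

By (10), $\varphi$ and $\psi$ are Lipschitz near $x$ with constant $C$. Expanding $f$ to first order, we find that

$$\Gamma[h,\varphi](x)-\Gamma[\tilde h,\psi](x)=\nabla(f\circ\varphi)(x)-\nabla(f\circ\psi)(x)+\Gamma[\nabla f-\tilde h,\psi](x).$$

The difference of gradients is bounded by (11) with $k=1$. The last term has norm at most

$$C\|(\nabla f-\tilde h)(\psi(x))\|\le C\big(\|\psi(x)-u\|+\sup_E\|h-\tilde h\|\big).$$

This proves (13).

Now put $\varphi=\lambda-v$ and $h(u)=g(v+u)-g(v)$. Then

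$$\Gamma[g,\lambda]=\nabla\langle g(v),\varphi\rangle+\Gamma[h,\varphi].$$

By Lemma 2.4(b), both $\tau\circ\varphi$ and $\langle g(v),\varphi\rangle$ are smooth functions of the coefficients near $0$. So the first term has the asserted regularity. For the second, put $h_t(u)=h(tu)/t$. We have $\Gamma[h,\varphi](0)=0$ and

$$\Gamma[h,\varphi](tx)/t=\Gamma[h_t,\varphi_t](x).$$

Applying (13) to $\varphi_t$ and its translates, for one small $t$, shows that $\Gamma[h,\varphi]$ is Lipschitz near $0$. Applying it to $(h_t,\varphi_t)$ and $(h_{t'},\varphi_{t'})$, and using Lemmas 2.2 and 4.1, proves (a) and (b). ∎

Our last result shows that the assumptions on the coefficients cannot be relaxed. Related oscillating examples for the differentiability of roots appear in [11].

**Proposition 4.5.** *Let $n\ge2$, $k\ge0$, and $M=\max\{k,n-1\}$. In each of the following cases there are a real-rooted family of degree $n$ near $0\in\mathbb R^2$ and a symmetric $f$, with $D^kf$ strongly semismooth, having the stated properties.*

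(a) *The coefficients are $LC^M$, and $D^k(f\circ\lambda)$ is not semismooth at $0$.*

(b) *The coefficients are $\mathcal H^s$, for any prescribed $s<\max\{k+2,2n\}$, and $D^k(f\circ\lambda)$ is not strongly semismooth at $0$.*

*Proof.* Fix $c_1>0>c_2>\cdots>c_n$. For $|\xi|\le\xi_0$, with $\xi_0>0$ small, the polynomial $\prod_i(z-c_i)-\xi$ has simple real roots. Exactly one of them, $\nu(\xi)$, is positive. It is smooth in $\xi$, and $\nu'(0)\ne0$. Consider

$$P_{x,y}(z)=\prod_{i=1}^n\big(z-y-c_i\kappa(x)\big)-\kappa(x)^n\xi(x),\qquad f(u)=\sum_i\max\{u_i,0\}^{k+1},\tag{14}$$

where $|\xi(x)|\le\xi_0$ and $\xi(0)=0$. This family is real-rooted, and $D^kf$ is piecewise linear. Whenever $\kappa(x)\ge0$,

$$\phi(x):=\frac1{(k+1)!}\,\partial_y^k(f\circ\lambda)(x,0)=\kappa(x)\nu(\xi(x)).$$

The function $\phi$ inherits any semismoothness property of $D^k(f\circ\lambda)$ at $0$.

(a) If $k\le n-1$, take $\kappa(x)=x$ and $\xi(x)=\xi_0\sin\log|x|$. The coefficients are $LC^{n-1}$, but $\phi(x)/x$ has no limit as $x\downarrow0$. If $k\ge n$, take instead $(z-x^{k+1}\sin\log|x|)^n$ and $f(u)=\sum_iu_i$. The coefficients are $LC^k$, and $D^k(f\circ\lambda)$ is not directionally differentiable at $0$.

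(b) We may increase $s$ so that $s>M+1$. If $2n\ge k+2$, put $\alpha=2n/s-1\in(0,1)$, and take $\kappa(x)=x^2$ and $\xi(x)=\xi_0\sin(|x|^{-\alpha})$. The $j$th derivative of $x^{2n}\xi(x)$ is $O(\delta^{s-j})$, where $\delta=|x|^{1+\alpha}$. Treating increments smaller and larger than $\delta$ separately shows that this function is $\mathcal H^s$. On the other hand, for $x>0$,

$$\phi(x)-x\phi'(x)=-x^2\nu(\xi(x))+\alpha\xi_0x^{2-\alpha}\nu'(\xi(x))\cos(x^{-\alpha}),$$

which is not $O(x^2)$.

If $2n<k+2$, then $k+1<s<k+2$. Take $(z-|x|^s)^n$ and $f(u)=\sum_iu_i$. The order of semismoothness of $D^k(f\circ\lambda)$ is then exactly $s-k-1<1$. ∎

*Remarks.* For $0<\rho<1$ and $n\ge3$, we do not determine the least smoothness that makes each individual family $\rho$-order semismooth. The value $(1+\rho)n$ is, however, optimal for uniform estimates. If $\lambda(0)=0$, then (12) gives

$$\|\lambda(h)-D\lambda(h)h\|\le C\|h\|^{1+\rho},$$

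where the constant and the neighborhood depend only on $m,n,\rho$ and a bound for the coefficients in $\mathcal H^{(1+\rho)n}(B)$.

Now let $n\le s<(1+\rho)n$. In (14), take $\kappa(x)=t^{s/n-1}x$ and $\xi(x)=\chi(x/t)$. Here $\chi$ is smooth and supported in $[1/2,2]$, with $|\chi|\le\xi_0$, $\chi(1)=0$, and $\chi'(1)\ne0$. The coefficients stay bounded in $\mathcal H^s(B)$ as $t\downarrow0$. Yet the error in $\lambda_1$ at $h=(t,0)$ is a fixed nonzero multiple of $t^{s/n}$.

The roots must also be real on a whole neighborhood of the point considered, as $z^2-x$ on $x\ge0$ shows.

## 5. Examples.

*Hyperbolic polynomials.* Let $p$ be a homogeneous polynomial that is hyperbolic in the direction $e$. This means that $p(e)\ne0$ and that $z\mapsto p(ze-x)/p(e)$ is real-rooted for all $x$. The coefficients are polynomials in $x$, so every assumption on them above is satisfied. The eigenvalues are thus strongly semismooth, and $f\circ\lambda$ is $SC^1$ for every symmetric $SC^1$ function $f$. For instance,

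$$\theta(x)=\tfrac12\sum_i\min\{\lambda_i(x),0\}^2$$

is convex [3] and vanishes exactly on the closed hyperbolicity cone. By Corollary 4.3, its gradient is strongly semismooth.

*Inverse eigenvalue problems.* Let $A(x)$, $x\in\mathbb R^n$, be an $LC^{2n-1}$ family of real $n\times n$ matrices with real spectrum. Neither symmetry nor diagonalizability is assumed. By Corollary 4.3, $F(x)=\lambda(A(x))-\lambda^*$ is strongly semismooth. Suppose that $F(x^*)=0$ and that all limiting Jacobians of $F$ at $x^*$ are nonsingular. Then the generalized Newton method of [24] converges locally and quadratically to $x^*$. For symmetric matrices, this approach is due to [28].

*Matrix square roots.* Let the orthogonal group act on $\mathbb R^{n\times n}$ by right multiplication. The invariants are generated by the entries of $YY^T$, so $d=2$. The invariant map $Y\mapsto(YY^T)^{1/2}$ is a diagonal block of the absolute value of

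$$\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},$$

and is therefore strongly semismooth [27].

Let $A(x)$ be symmetric positive semidefinite on an open set. Apply Theorem 4.2 with $k=0$ and $\varphi=A^{1/2}$, so that $a=A$. We conclude that $A^{1/2}$ is semismooth if $A$ is $SC^1$, and strongly semismooth if $A$ is $LC^3$. This adds semismoothness to the classical Lipschitz property [22], and it extends the result for $(X^2+Y^2)^{1/2}$ in [29]. It does not follow from that result through a differentiable factorization $A=YY^T$. Indeed, Choi's positive semidefinite quadratic matrix [10] has no linear factor $Y$, and hence none that is differentiable at the origin.
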